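# The exact complexity exponent of the LASSO path for designs of bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** One run of the conjugate gradient method solves ridge regression for every value of the regularization parameter. This paper determines the cost of the same task for the LASSO. We assume that the Gram matrix of the design has condition number at most a fixed $\kappa>1$. The parameter ranges over an interval $[\lambda_0/2,\lambda_0]$, and the objective error must be at most $\varepsilon\|b\|^2$ throughout, where $b$ is the data vector. In the worst case over all dimensions, the number of linear segments and the number of matrix-vector products needed are both $\varepsilon^{-\alpha(\kappa)+o(1)}$ as $\varepsilon\to0$, where
$$\alpha(\kappa)=\frac{1}{2+\frac4\pi\arctan(1/\sqrt\kappa)}.$$
This exponent lies strictly between $1/3$ and the known exponent $1/2$. The upper bound is attained by a deterministic bisection method and rests on a sharp inequality in fractional Sobolev spaces. The lower bound holds for randomized algorithms.

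## 1 Introduction

We study the family of LASSO problems [1]
$$\min_{x\in\mathbb R^n}\ f_\lambda(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1 .\tag{1}$$
Hamana and Narushima [2] extended nonlinear conjugate gradient (CG) methods to composite problems such as (1), using the forward-backward residual in place of the gradient. Their work raises the question of which advantages of CG survive a nonsmooth term. Their method treats one $\lambda$ at a time, whereas applications usually require a range of values. For the ridge penalty, CG provides this range without further products, because Krylov subspaces are invariant under shifts [3]. If $A^\top A$ has condition number $\kappa$, then $O(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products give the whole ridge path. We ask what the best possible method, of CG type or otherwise, achieves for (1).

The exact LASSO path is piecewise linear [4], but it can have exponentially many segments [5]. Its smoothed complexity is polynomial in the problem size [6]. Among bounds independent of the dimension, the standard one is $O(\varepsilon^{-1/2})$ segments for each doubling of $\lambda$, due to Mairal and Yu [5]. It needs no conditioning assumption and holds for the relative duality gap, which is stricter than our criterion. The same exponent appears for general parametric problems [7] and for grids under strong convexity [8]. Dong, Grigas and Gupta [9] obtain faster rates by assuming that the path has several derivatives, which LASSO paths lack. To our knowledge, no dimension-free exponent below $1/2$ was known for general designs of bounded condition number.

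Define
$$\sigma_\kappa=\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad \alpha(\kappa)=\frac1{2+2\sigma_\kappa}.\tag{2}$$
Thus $\alpha(\kappa)\to1/3$ as $\kappa\to1$, $\alpha(3)=3/8$, and $\alpha(\kappa)=\frac12-\frac1{\pi\sqrt\kappa}+O(1/\kappa)$ for large $\kappa$. Fix $\kappa>1$, a range $[\lambda_0/2,\lambda_0]$, and the error tolerance $\varepsilon\|b\|^2$. For designs whose Gram matrix has condition number at most $\kappa$, we prove the following.

- For every $\sigma<\sigma_\kappa$, the path has $1+\sigma$ derivatives in $L^2$, with a bound independent of the dimension (Theorem 1).
- A bisection method returns an approximate path with $O(\varepsilon^{-\alpha(\kappa)}\log(1/\varepsilon))$ segments, using $O(\varepsilon^{-\alpha(\kappa)}\log^2(1/\varepsilon))$ products. The constants depend only on $\kappa$ (Theorem 2).
- For every $\alpha'<\alpha(\kappa)$, some instances require $\Omega(\varepsilon^{-\alpha'})$ segments, and every randomized algorithm requires $\Omega(\varepsilon^{-\alpha'})$ products. The dimension of these instances grows as $\varepsilon\to0$ (Theorem 3).

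Several ingredients have precedents. Bourdaud and Meyer [10] proved that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$, and Musina and Nazarov [11] showed that it can increase the seminorm. Our Lemma 2 is a sharp inequality of this kind for soft thresholding. The passage from a contraction estimate to extra regularity follows the pattern of Meyers' theorem [12], and exponents of the form (2) occur for planar elliptic equations [13]. Counting bisections through a Sobolev norm goes back to Birman and Solomyak [14]. Hidden rotations are a standard tool for oracle lower bounds [15, 16].

Section 2 collects the preliminaries. Section 3 gives the algorithm and the upper bound, Section 4 proves the lower bound, and Section 5 contains closing comments.

## 2 Notations and preliminaries

### 2.1 Notations and definitions

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $r_+=\max\{r,0\}$. Put $H=A^\top A$ and $q=A^\top b$.

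**Assumption 1.** We have $b\ne0$ and $mI\preceq H\preceq LI$, where $m>0$, $L/m\le\kappa$ and $\kappa>1$.

**Definition 1.** A map $\hat x:[\lambda_0/2,\lambda_0]\to\mathbb R^n$ is an *$\varepsilon$-path* if $f_\lambda(\hat x(\lambda))-\min f_\lambda\le\varepsilon\|b\|^2$ for every $\lambda$ in this interval. It has *$N$ segments* if the interval splits into $N$ subintervals on which $\hat x$ is affine.

An algorithm receives $b,\lambda_0,\varepsilon,m,L$ and accesses $A$ through products $Av$ and $A^\top v$. Only these products are counted, so a gradient costs two. We will use the identity
$$\beta_\kappa:=\sin\pi\sigma_\kappa=\frac{2\sqrt\kappa}{1+\kappa}$$
and the following theorem of Krein [17, §125].

**Proposition 1.** Let $S$ be a linear map from a subspace $\mathcal D$ of a Hilbert space into that space. Suppose that $\langle Sx,y\rangle=\langle x,Sy\rangle$ and $\|Sx\|\le\|x\|$ for $x,y\in\mathcal D$. Then $S$ extends to a self-adjoint operator of norm at most $1$ on the whole space.

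The real case follows from the complex one by taking the real part of an extension.

### 2.2 Fractional seminorms

Fix $\sigma\in(0,1/2)$ and set
$$K(r)=c_\sigma|r|^{-1-2\sigma},\qquad c_\sigma=\frac{\Gamma(1+2\sigma)\sin\pi\sigma}{\pi}.$$
Let $\hat p(\omega)=\int p(t)e^{-i\omega t}dt$. For compactly supported functions $p,\tilde p$ that are step functions or smooth, define
$$B(p,\tilde p)=\int_0^\infty\!\!\int_{\mathbb R}\big(p(t)-p(t-r)\big)\overline{\tilde p(t)}\,dt\,K(r)\,dr .$$
Since $\int_0^\infty(1-e^{-i\omega r})r^{-1-2\sigma}dr=-\Gamma(-2\sigma)(i\omega)^{2\sigma}$, Plancherel's theorem gives
$$B(p,\tilde p)=\frac1{2\pi}\int\frac{|\omega|^{2\sigma}e^{i\pi\sigma\operatorname{sgn}\omega}}{2\cos\pi\sigma}\,\hat p\,\overline{\hat{\tilde p}}\,d\omega .\tag{3}$$
For real functions, put $\langle p,\tilde p\rangle_\sigma=B(p,\tilde p)+B(\tilde p,p)$ and $\|p\|_\sigma^2=\langle p,p\rangle_\sigma$. Then
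$$\langle p,\tilde p\rangle_\sigma=\frac1{2\pi}\int|\omega|^{2\sigma}\hat p\,\overline{\hat{\tilde p}}\,d\omega=\frac12\iint\big(p(t)-p(t')\big)\big(\tilde p(t)-\tilde p(t')\big)K(t-t')\,dt\,dt'.\tag{4}$$
For vector-valued functions we sum over the coordinates. If $p,\tilde p$ are real and the support of $p$ lies to the left of that of $\tilde p$, with at most one point in common, then
$$B(p,\tilde p)=-\iint p(t)\tilde p(t')K(t'-t)\,dt\,dt',\qquad B(\tilde p,p)=0 .\tag{5}$$

### 2.3 Rescaled path and proximal gradient method

For $t\ge0$, let
$$g_t(x)=\tfrac12\|Ax-tb\|^2,\qquad h(x)=\lambda_0\|x\|_1,\qquad F_t=g_t+h .$$
Then $f_{\lambda_0/t}(x/t)=F_t(x)/t^2$, so it suffices to minimize $F_t$ within $\varepsilon\|b\|^2$ for all $t\in[1,2]$. If $x$ is affine in $t$, then $x/t$ is affine in $\lambda=\lambda_0/t$, so segments are preserved.

Let $x(t)$ be the minimizer of $F_t$. The optimality condition is
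$$z(t):=tq-Hx(t)\in\partial h(x(t)).\tag{6}$$
The maps $x$ and $z$ vanish at $t=0$. They are continuous and piecewise linear with finitely many pieces [5, Lemma 2].

Suppose that $\tilde z\in\partial h(\tilde x)$, and put $e=H\tilde x+\tilde z-tq$. Monotonicity of $\partial h$ gives $m\|\tilde x-x(t)\|^2\le\langle\tilde x-x(t),e\rangle$. Hence
$$\|\tilde x-x(t)\|\le\|e\|/m,\qquad\|\tilde z-z(t)\|\le2\kappa\|e\| .\tag{7}$$

The proximal gradient step and the forward-backward residual at $u$ are
$$u^+=\operatorname{prox}_{h/L}\big(u-\nabla g_t(u)/L\big),\qquad\eta=L(u-u^+).$$
As in [2, Lemma 1], the pair
$$\tilde x=u^+,\qquad\tilde z=\eta-\nabla g_t(u)\tag{8}$$
satisfies $\tilde z\in\partial h(\tilde x)$. For this pair $e=(I-H/L)\eta$, so $\|e\|\le\|\eta\|$.

The map $u\mapsto u^+$ is a $(1-1/\kappa)$-contraction with fixed point $x(t)$. For $t\le2$, after $j$ iterations from $u=0$, we therefore have
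$$\|\eta\|\le4\kappa(1-1/\kappa)^j\|q\| .\tag{9}$$

## 3 Proposed algorithm and its complexity

### 3.1 Bisection with an interpolation certificate

The method interpolates linearly between approximate solutions. One inner product decides whether an interval must be refined. Below, $\Delta_I$ denotes the increment of a quantity between the endpoints of an interval $I$.

**Algorithm 1** (Bisection method for the LASSO path)

- **Step 0:** Given $\varepsilon\in(0,1/2]$, set $\delta=\varepsilon\sqrt L\|b\|/(16\kappa^2)$ and let the list consist of $[1,2]$.
- **Step 1:** If the list is empty, stop. Otherwise remove an interval $I$ from it.
- **Step 2:** At each endpoint $t$ of $I$ not yet processed, run the proximal gradient method from $0$ until $\|\eta\|\le\delta$. Store the pair $(\tilde x_t,\tilde z_t)$ given by (8).
- **Step 3:** If $\langle\Delta_I\tilde x,\Delta_I\tilde z\rangle\le2\varepsilon\|b\|^2$, accept $I$ and output the linear interpolant of $\tilde x$ on $I$. Otherwise add the two halves of $I$ to the list.
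- **Step 4:** Return to Step 1.

Any other solver can be used in Step 2, since only the bound on $\eta$ matters for correctness.

**Lemma 1.** Suppose Assumption 1 holds. On an accepted interval, the interpolant minimizes $F_t$ within $\varepsilon\|b\|^2$. If $I$ is split, then the exact path satisfies $\langle\Delta_Ix,\Delta_Iz\rangle>\varepsilon\|b\|^2$.

*Proof.* Let $I=[t_1,t_2]$ and $t=(1-r)t_1+rt_2$ with $r\in[0,1]$. Let $\bar x,\bar z$ be the corresponding convex combinations of the stored vectors. By linearity, $\|\nabla g_t(\bar x)+\bar z\|\le\delta$. Since $\|\bar z\|_\infty\le\lambda_0$, we have $h\ge\langle\bar z,\cdot\rangle$. Strong convexity of $g_t$ then gives
$$\min F_t\ge g_t(\bar x)+\langle\bar z,\bar x\rangle-\frac{\delta^2}{2m}.$$
At the endpoints, $h(\tilde x)=\langle\tilde z,\tilde x\rangle$. By convexity of $h$,
$$h(\bar x)\le(1-r)\langle\tilde z_{t_1},\tilde x_{t_1}\rangle+r\langle\tilde z_{t_2},\tilde x_{t_2}\rangle=\langle\bar z,\bar x\rangle+r(1-r)\langle\Delta_I\tilde x,\Delta_I\tilde z\rangle .$$
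The error on an accepted interval is thus at most $\varepsilon\|b\|^2/2+\delta^2/(2m)\le\varepsilon\|b\|^2$.

By (7), $\|\Delta_Ix\|\le\|q\|/m$ and $\|\Delta_Iz\|\le2\kappa\|q\|$. The computed increments differ from these by at most $2\delta/m$ and $4\kappa\delta$. The two inner products therefore differ by at most $8\kappa\delta(\|q\|+\delta)/m$. This is at most $\varepsilon\|b\|^2$, because $\|q\|\le\sqrt L\|b\|$. ∎

### 3.2 Regularity of the path

By (6), a coordinate of $x$ and the same coordinate of $z$ never move at the same time. Their derivatives are therefore orthogonal in $L^2$. The next lemma bounds how far from orthogonal they can be in the fractional inner product.

**Lemma 2.** Let $x,z:\mathbb R\to\mathbb R$ be continuous, compactly supported and piecewise linear with finitely many pieces. Suppose that $z(t)=\max z$ whenever $x(t)>0$, and $z(t)=\min z$ whenever $x(t)<0$. Then, for every $\sigma\in(0,1/2)$,
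$$-\langle x',z'\rangle_\sigma\le\sin(\pi\sigma)\,\|x'\|_\sigma\|z'\|_\sigma .$$

*Proof.* Put $\beta=\sin\pi\sigma$ and $\theta=\pi/2-\pi\sigma$, so that $\cos\theta=\beta$. The hypotheses are unchanged when $z$ is multiplied by a positive constant. It therefore suffices to prove
$$\mathcal E:=\beta\|x'\|_\sigma^2+\beta\|z'\|_\sigma^2+2\langle x',z'\rangle_\sigma\ge0 .$$

*Step 1: a nonnegative comparison form.* Since $\cos(\theta\pm\pi\sigma)\ge0$, formula (3) gives
$$\mathcal Q(u):=2\operatorname{Re}\big(e^{i\theta}B(u,u)\big)\ge0$$
for every complex step function $u$ of compact support.

Let $p=x'+z'$. Apart from finitely many exceptions, a point with $p\ne0$ has exactly one of three types. We assign it a phase $\phi$ accordingly:

- type Z, where $z'\ne0$, has $\phi=0$;
- type R, where $|x|$ is rising, has $\phi=\theta$;
- type F, where $|x|$ is falling, has $\phi=-\theta$.

Put $u^\pm=e^{i\phi}(\pm p)_+$. Write $p=\sum_jp_j$, where the $p_j$ are supported on disjoint intervals on which $p$ and the type are constant.

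Expand $\mathcal E$ and $\mathcal Q(u^+)+\mathcal Q(u^-)$ in these pieces. In both expansions the diagonal terms sum to $\beta\sum_j\|p_j\|_\sigma^2$. By (5), the other terms give
$$\mathcal E-\mathcal Q(u^+)-\mathcal Q(u^-)=2\iint_{t<t'}D(t,t')\,|p(t)|\,|p(t')|\,K(t'-t)\,dt\,dt'.\tag{10}$$
To describe $D$, let $M(t,t')=1$ if exactly one of the two points has type Z, and $M(t,t')=\beta$ otherwise. If $p(t)$ and $p(t')$ have opposite signs, then $D=M$. If they have the same sign, then $D=\cos(\theta+\phi(t)-\phi(t'))-M$, which takes these values:

| | $t'$ of type R | $t'$ of type Z | $t'$ of type F |
|---|---|---|---|
| $t$ of type F | $0$ | $0$ | $0$ |
| $t$ of type Z | $0$ | $0$ | $\cos2\theta-1\ge-2$ |
| $t$ of type R | $0$ | $\cos2\theta-1\ge-2$ | $\cos3\theta-\beta\ge-4\beta$ |

In particular, $D$ vanishes when both points lie in the same piece. The integral in (10) thus converges absolutely, since $2\sigma<1$. We show that it is nonnegative. Pairs of two Z points have $D\ge0$, so two kinds of pairs remain.

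Let $\mu$ be the measure on intervals obtained by counting the components $J=(l,r)$ of $\{|x|>\tau\}$ and integrating over $\tau>0$. By the change of variables $\tau=|x(t)|$, the measure $|x'|\,dt$ on R points is the image of $\mu$ under $J\mapsto l$. On F points it is the image under $J\mapsto r$. Let $s_J$ be the sign of $x$ on $J$. Then $p$ has sign $s_J$ at $l$ and sign $-s_J$ at $r$.

*Step 2: pairs with exactly one Z point.* Fix $J=(l,r)$. Replacing $(x,z)$ by $(-x,-z)$ if necessary, assume that $s_J=1$. Then $z=\max z$ on $[l,r]$.

Consider a Z point $t<l$ and add its values of $DK$ with $l$ and with $r$. If $z'(t)>0$, the sum is $K(r-t)$. If $z'(t)<0$, the sum is at least $K(l-t)-2K(r-t)\ge-K(r-t)$. The Z points to the left of $J$ therefore contribute at least
$$\int_{-\infty}^lz'(t)K(r-t)\,dt=\int_{-\infty}^l\big(\max z-z(t)\big)\,|K'(r-t)|\,dt\ge0 .$$
In the same way, those to the right contribute at least
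$$-\int_r^\infty z'(t)K(t-l)\,dt=\int_r^\infty\big(\max z-z(t)\big)\,|K'(t-l)|\,dt\ge0 .$$
Integration over $\mu$ shows that these pairs have a nonnegative total.

*Step 3: pairs with no Z point.* Their total is $\frac12\iint S(J,J')\,d\mu\,d\mu$, where $S$ is the sum of $DK$ over the four pairs formed by an endpoint of $J$ and an endpoint of $J'$. Almost every two intervals are nested or disjoint. Let $d$ be the diameter of $J\cup J'$.

If $s_J=s_{J'}$, the two left endpoints have $D=0$, and so do the two right endpoints. The other two pairs have $D=\beta$. Hence $S\ge2\beta K(d)$.

If $s_J\ne s_{J'}$, the intervals are disjoint. The two left endpoints have $D=\beta$, and so do the two right endpoints. The inner pair has $D=0$. The outer pair has $D\ge-4\beta$ and is at distance $d$. Hence $S\ge-2\beta K(d)$.

In both cases $S\ge2\beta s_Js_{J'}K(d)$. Moreover, $\beta K(d)$ is bounded by one of the four terms of $S$, so it is integrable. Finally,
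$$K(d)=\iint_{a<a'}\mathbf 1[J\subset(a,a')]\,\mathbf 1[J'\subset(a,a')]\,K''(a'-a)\,da\,da'.$$
Since $K''>0$ on $(0,\infty)$,
$$\iint s_Js_{J'}K(d)\,d\mu\,d\mu=\iint_{a<a'}\Big(\int_{J\subset(a,a')}s_J\,d\mu\Big)^2K''(a'-a)\,da\,da'\ge0 .$$
Thus (10) is nonnegative, and $\mathcal E\ge\mathcal Q(u^+)+\mathcal Q(u^-)\ge0$. ∎

To apply the lemma, we make the path compactly supported. Let $T(t)=(2-|t-2|)_+$, and put $X=(x\circ T)'$ and $Z=(z\circ T)'$. These step functions agree with $x'$ and $z'$ on $(1,2)$.

**Theorem 1.** Suppose Assumption 1 holds and $0<\sigma<\sigma_\kappa$. Then
$$m\|X\|_\sigma\le\frac{2\|T'\|_\sigma\|q\|}{\beta_\kappa-\sin\pi\sigma},\qquad\|Z\|_\sigma\le\frac{3\|T'\|_\sigma\|q\|}{\beta_\kappa-\sin\pi\sigma}.$$

*Proof.* Put $\beta=\sin\pi\sigma$ and $R=\|T'\|_\sigma\|q\|$. By (6), $HX+Z=T'q$, and every coordinate of $(x\circ T,z\circ T)$ satisfies the hypotheses of Lemma 2. Summing over the coordinates and using the Cauchy–Schwarz inequality gives $-\langle X,Z\rangle_\sigma\le\beta\|X\|_\sigma\|Z\|_\sigma$. Hence
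$$\langle X,HX\rangle_\sigma\le\|X\|_\sigma R+\beta\|X\|_\sigma\big(\|HX\|_\sigma+R\big).$$
On the other hand, $(LI-H)(H-mI)\succeq0$ yields the Kantorovich inequality
$$\langle X,HX\rangle_\sigma\ge\frac{\|HX\|_\sigma^2+Lm\|X\|_\sigma^2}{L+m}\ge\beta_\kappa\|X\|_\sigma\|HX\|_\sigma .$$
It follows that $(\beta_\kappa-\beta)\|HX\|_\sigma\le2R$. The claims follow from $m\|X\|_\sigma\le\|HX\|_\sigma$ and $\|Z\|_\sigma\le\|HX\|_\sigma+R$. ∎

### 3.3 Complexity bound

**Theorem 2.** Suppose Assumption 1 holds and $\varepsilon\in(0,1/2]$. Algorithm 1 returns an $\varepsilon$-path with at most
$$C_\kappa\,\varepsilon^{-\alpha(\kappa)}\log(1/\varepsilon)$$
segments, using at most $C_\kappa\,\varepsilon^{-\alpha(\kappa)}\log^2(1/\varepsilon)$ products. The constant $C_\kappa$ depends only on $\kappa$.

*Proof.* Let $0<\sigma<\sigma_\kappa$. Since $\langle x',z'\rangle=0$ almost everywhere, every interval $I\subset[1,2]$ satisfies
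$$\langle\Delta_Ix,\Delta_Iz\rangle=-\frac12\iint_{I\times I}\big\langle X(t)-X(t'),Z(t)-Z(t')\big\rangle\,dt\,dt'.$$
If $|I|=2^{-j}$, then $1\le2^{-j(1+2\sigma)}K(t-t')/c_\sigma$ on $I\times I$. Sum over the dyadic intervals of this length and apply (4) and the Cauchy–Schwarz inequality:
$$\sum_{|I|=2^{-j}}|\langle\Delta_Ix,\Delta_Iz\rangle|\le2^{-j(1+2\sigma)}\frac{\|X\|_\sigma\|Z\|_\sigma}{c_\sigma}.$$
By Lemma 1 and Theorem 1, the number of split intervals of length $2^{-j}$ is at most $\min\{2^j,\Lambda2^{-j(1+2\sigma)}\}$, where
$$\Lambda=\frac{6\kappa\|T'\|_\sigma^2}{c_\sigma(\beta_\kappa-\sin\pi\sigma)^2\,\varepsilon}.$$
Summing the two geometric series bounds the total number of splits by $4\Lambda^{1/(2+2\sigma)}$. The algorithm therefore terminates, and its output is an $\varepsilon$-path by Lemma 1.

Now choose $\sigma=\sigma_\kappa\big(1-1/(2+\log(1/\varepsilon))\big)$. This lies in $[\sigma_\kappa/2,\sigma_\kappa)$, where $\|T'\|_\sigma$ and $1/c_\sigma$ are bounded in terms of $\kappa$. Since $\sigma_\kappa<1/2$, we have $1/(\beta_\kappa-\sin\pi\sigma)=O(\log(1/\varepsilon))$. Also $\varepsilon^{-1/(2+2\sigma)}=O(\varepsilon^{-\alpha(\kappa)})$. This proves the bound on the segments. By (9), each node costs $O(\kappa\log(\kappa/\varepsilon))$ products. ∎

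**Remark 1.** Theorem 2 has three immediate extensions.

1. A range $[\lambda_{\min},\lambda_{\max}]$ costs an additional factor $\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil$.
2. The elastic net with a fixed ridge term $\frac\rho2\|x\|^2$ is a LASSO problem with an augmented design. The theorem thus applies to it for every design, with $\kappa=1+\|A\|^2/\rho$.
3. Suppose that for every $\lambda$ in the range some minimizer is supported in one fixed set of columns. The bound on the segments then needs Assumption 1 only for those columns.

## 4 Optimality of the exponent

We first show that the constant in Lemma 2 cannot be improved. We then assemble translates and dilates of a nearly extremal function into the solution path of a quadratic program, and embed that program in (1).

### 4.1 A solution path that is far from every small subspace

**Lemma 3.** Let $\sigma\in(0,1/2)$ and $\beta<\sin\pi\sigma$. There is a nonnegative $U\in C_c^\infty(0,\infty)$ such that $V(t)=U(-t)$ satisfies $\langle U',V'\rangle_\sigma>\beta\|U'\|_\sigma^2$.

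*Proof.* Fix a nonzero, nonnegative $\psi\in C_c^\infty(\mathbb R)$. For large $N$, put $U(t)=t^{\sigma+1/2}\psi(N^{-1}\log t)$. Then $U'(t)=t^{\sigma-1/2}\varphi(\log t)$, where $\|\varphi'\|/\|\varphi\|=O(1/N)$ in $L^2(\mathbb R)$. The normalized autocorrelation
$$\rho(r)=\|\varphi\|^{-2}\int\varphi(a)\varphi(a+r)\,da$$
satisfies $|\rho|\le1$ and $1-\rho(r)=O(r^2/N^2)$.

Substitute $r=tv$ in the definition of $B$, and use (5) for the cross term. This gives
$$\frac{\|U'\|_\sigma^2}{\|\varphi\|^2}=2\int_0^\infty\Big(1-\mathbf 1[v<1](1-v)^{\sigma-1/2}\rho(\log(1-v))\Big)K(v)\,dv,$$
$$\frac{\langle U',V'\rangle_\sigma}{\|\varphi\|^2}=\int_0^\infty v^{\sigma-1/2}\rho(\log v)K(1+v)\,dv .$$
By dominated convergence, we may replace $\rho$ by $1$ as $N\to\infty$. The limits are beta integrals, the first in its analytically continued form. They equal
$$-2c_\sigma\frac{\Gamma(\sigma+\frac12)\Gamma(-2\sigma)}{\Gamma(\frac12-\sigma)}=\frac{\Gamma(\sigma+\frac12)^2}{\pi}
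\qquad\text{and}\qquad
c_\sigma\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(1+2\sigma)}=\frac{\Gamma(\sigma+\frac12)^2}{\pi}\sin\pi\sigma .$$
The ratio of the second to the first is $\sin\pi\sigma$. ∎

In the rest of this section, $c$ and $C$ denote positive constants that do not depend on $k$ or $\varepsilon$. Their values may change from line to line.

**Lemma 4.** Let $\kappa_1>1$, $\sigma\in(\sigma_{\kappa_1},1/2)$ and $s=1+\sigma$. For every integer $k\ge1$, there exist

- a dimension $n$ and a symmetric $H_1\in\mathbb R^{n\times n}$ with spectrum in $[\kappa_1^{-1/2},\kappa_1^{1/2}]$,
- vectors $q_0,q_1\in\mathbb R^n$ of norm at most $C$,
- a matrix $\Pi\in\mathbb R^{k\times n}$ with orthonormal rows,

with the following property. For $t\in[1,2]$, put
$$\xi(t)=\operatorname*{argmin}_{\xi\ge0}\Big\{\tfrac12\langle\xi,H_1\xi\rangle-\langle tq_1+q_0,\xi\rangle\Big\},\qquad\zeta(t)=\Pi\xi(t).\tag{11}$$
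Then $\|\zeta(t)\|\le C/\sqrt k$, and every subspace $\mathcal V\subset\mathbb R^k$ of dimension at most $k/2$ satisfies
$$\max_{t\in[1,2]}\operatorname{dist}(\zeta(t),\mathcal V)\ge c\,k^{-s}.\tag{12}$$

*Proof.* *Step 1: two complementary curves.* Put $\beta=\beta_{\kappa_1}$, so that $\beta<\sin\pi\sigma$, and take $U,V$ from Lemma 3. Let $\Omega$ be the disjoint union of three measure spaces. Two of them, $\Omega_+$ and $\Omega_-$, are copies of $[1,\infty)\times\mathbb R$ with measure $a^{-2s}\,da\,d\tau$. The third is $\Omega_0=[1,2]$ with measure $M_0\,d\tau$, where $M_0$ is chosen below.

Define continuous curves $y,w:[1,2]\to L^2(\Omega)$ by
$$(y(t),w(t))=\begin{cases}\big(U(a(t-\tau)),\,V(a(t-\tau))\big)&\text{on }\Omega_+,\\ \big(V(a(t-\tau)),\,U(a(t-\tau))\big)&\text{on }\Omega_-,\\ \big((t-\tau)_+,\,(\tau-t)_+\big)&\text{on }\Omega_0 .\end{cases}$$
Both are nonnegative, and their pointwise product vanishes.

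Let $\mathcal N=\{\varphi'':\varphi\in C_c^\infty(1,2)\}$, with $\varphi$ real. For $\nu\in\mathcal N$, put $Y_\nu=\int y(t)\nu(t)\,dt$ and $W_\nu=\int w(t)\nu(t)\,dt$. On $\Omega_0$, both equal $\varphi$ when $\nu=\varphi''$. On $\Omega_\pm$, apply Plancherel's theorem in $\tau$, use $\hat V=\overline{\hat U}$, and substitute $r=|\omega|/a$. We obtain
$$\langle Y_\nu,Y_{\tilde\nu}\rangle=\langle W_\nu,W_{\tilde\nu}\rangle=\frac1{2\pi}\int P\,\hat\nu\,\overline{\hat{\tilde\nu}}\,d\omega,\qquad\langle Y_\nu,W_{\tilde\nu}\rangle=\frac1{2\pi}\int R\,\hat\nu\,\overline{\hat{\tilde\nu}}\,d\omega,$$
where
$$P(\omega)=\frac{M_0}{\omega^4}+\frac2{|\omega|^{2s+1}}\int_0^{|\omega|}r^{2s}|\hat U(r)|^2dr,\qquad R(\omega)=\frac{M_0}{\omega^4}+\frac2{|\omega|^{2s+1}}\int_0^{|\omega|}r^{2s}\operatorname{Re}\big(\hat U(r)^2\big)dr .$$
As $|\omega|\to\infty$, the two integrals tend to $\pi\|U'\|_\sigma^2$ and $\pi\langle U',V'\rangle_\sigma$. By Lemma 3, $R\ge\beta P$ for $|\omega|\ge\omega_0$, with $\omega_0$ independent of $M_0$. For $|\omega|\le\omega_0$, the second terms of $P$ and $R$ are bounded. Since $\beta<1$, a sufficiently large $M_0$ gives
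$$R(\omega)\ge\beta P(\omega),\qquad P(\omega)\ge c|\omega|^{-2s-1}\qquad(\omega\ne0).\tag{13}$$
The second inequality also uses $2s+1<4$.

*Step 2: the Hessian.* Let $c_\pm=(\kappa_1^{1/2}\pm\kappa_1^{-1/2})/2$. Then $c_+=1/\beta$ and $c_+^2-c_-^2=1$. By (13),
$$\|W_\nu-c_+Y_\nu\|^2=(1+c_+^2)\|Y_\nu\|^2-2c_+\langle Y_\nu,W_\nu\rangle\le c_-^2\|Y_\nu\|^2 .$$
Thus $Y_\nu\mapsto(W_\nu-c_+Y_\nu)/c_-$ is a well-defined contraction. It is symmetric because $R$ is real and even. Proposition 1 yields a self-adjoint operator $H_\infty$ with spectrum in $[\kappa_1^{-1/2},\kappa_1^{1/2}]$ such that $H_\infty Y_\nu=W_\nu$ for all $\nu\in\mathcal N$.

The curve $H_\infty y-w$ then has zero second derivative in the sense of distributions. Write it as $t\bar q_1+\bar q_0$. The functional
$$\Phi_t(y)=\tfrac12\langle y,H_\infty y\rangle-\langle t\bar q_1+\bar q_0,y\rangle$$
has gradient $w(t)$ at $y(t)$. By complementarity, $y(t)$ minimizes $\Phi_t$ over the nonnegative functions. Nothing so far depends on $k$.

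*Step 3: discretization.* Fix a nonzero $\varphi\in C_c^\infty(0,1)$. Let $\mathcal N_k\subset\mathcal N$ be spanned by the $2k$ functions $\varphi''(2k(t-1)-j)$, $0\le j<2k$. Their supports are disjoint, so $\|\nu'\|\le Ck\|\nu\|$ on $\mathcal N_k$. Apply Jensen's inequality to the variable $\omega^2$ and the probability density proportional to $|\hat\nu|^2$. Together with (13), this gives
$$\|Y_\nu\|\ge2c_1k^{-s-1/2}\|\nu\|\qquad(\nu\in\mathcal N_k),\tag{14}$$
where $c_1>0$ is independent of $k$.

Let $\mathcal P$ be the orthogonal projection onto the span of the indicators of finitely many disjoint sets of finite positive measure. It preserves nonnegativity. Let $\xi(t)$ minimize $\Phi_t$ over the nonnegative functions in its range. Strong convexity gives
$$\tfrac12\kappa_1^{-1/2}\|\xi(t)-y(t)\|^2\le\Phi_t(\xi(t))-\Phi_t(y(t))\le\Phi_t(\mathcal Py(t))-\Phi_t(y(t))\le C\|\mathcal Py(t)-y(t)\| .$$
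The curve $y$ is compact and simple functions are dense. We can therefore choose $\mathcal P$ so that $\|\xi(t)-y(t)\|\le c_1k^{-s-1/2}$ for all $t$.

In the basis of normalized indicators, $\xi$ solves a problem of the form (11). Its data are the compression of $H_\infty$ and the projections of $\bar q_0,\bar q_1$, so they satisfy the required bounds. By (14), the vectors $\Xi_\nu=\int\xi(t)\nu(t)\,dt$ satisfy
$$\|\Xi_\nu\|\ge c_1k^{-s-1/2}\|\nu\|\qquad(\nu\in\mathcal N_k).\tag{15}$$

*Step 4: the projection.* Choose a $k$-dimensional subspace $\mathcal N'\subset\mathcal N_k$ on which $\Xi_\nu$ is orthogonal to $\xi(1+j/k)$ for $j=1,\dots,k$. Let the rows of $\Pi$ be an orthonormal basis of $\{\Xi_\nu:\nu\in\mathcal N'\}$. Then $\zeta$ vanishes at these $k$ points. As in (7), $\xi$ is Lipschitz with constant $\kappa_1^{1/2}\|q_1\|$. Hence $\|\zeta(t)\|\le C/k\le C/\sqrt k$.

Let $\dim\mathcal V\le k/2$. The functions $\nu\in\mathcal N'$ with $\Pi\Xi_\nu\perp\mathcal V$ form a space of dimension at least $k/2$. Apply Bessel's inequality to an orthonormal basis $(\nu_j)$ of this space and to the component of $\zeta$ orthogonal to $\mathcal V$. By (15),
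$$\int_1^2\operatorname{dist}(\zeta(t),\mathcal V)^2dt\ge\sum_j\|\Pi\Xi_{\nu_j}\|^2\ge\frac k2\,c_1^2k^{-2s-1}.$$
This proves (12). ∎

### 4.2 Lower bounds for the LASSO

**Theorem 3.** Let $\kappa>1$ and $0<\alpha'<\alpha(\kappa)$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some family of instances of (1) satisfies Assumption 1 and has the following properties. The dimensions, $b$ and $\lambda_0$ depend on $\varepsilon$ but are common to the family.

1. For each instance, every $\varepsilon$-path with $N$ segments has $N\ge c\,\varepsilon^{-\alpha'}$.
2. If a randomized algorithm uses at most $N$ products and returns an $\varepsilon$-path with probability greater than $1/2$ on each instance, then $N\ge c\,\varepsilon^{-\alpha'}$.

*Proof.* By continuity, choose $\kappa_1\in(1,\kappa)$ and $\sigma\in(\sigma_{\kappa_1},1/2)$ such that $s=1+\sigma$ satisfies $1/(2s)\ge\alpha'$. Take the data of Lemma 4, with $k$ to be fixed below. The family will be indexed by the orthogonal matrices $Q\in\mathbb R^{k\times k}$.

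*Step 1: a weighted problem.* Put $w(t)=H_1\xi(t)-tq_1-q_0$. Then $w_j\ge0$ and $w_j\xi_j=0$. The curves $\xi$ and $w$ are bounded and Lipschitz, with constants independent of $k$. Hence
$$\sum_j\max_tw_j(t)^2\le2\|w(1)\|^2+2\int_1^2\|w'\|^2dt\le C .$$
Extend $w$ by zeros to $\mathbb R^{n+k}$, and set $\lambda_0=(n+k)^{-1/2}$. For $1\le j\le n+k$, let $n_j$ be the least positive integer such that $d_j:=\lambda_0\sqrt{n_j}\ge\max_tw_j(t)$. Then $\|d\|\le C$. Write $(q_0,0)+d=(p_1,p_2)\in\mathbb R^n\times\mathbb R^k$.

Let $\gamma\in(0,1)$ be a small constant. Choose an integer $n_0$ such that $d_0:=\lambda_0\sqrt{n_0}\in[1/\gamma,1/\gamma+1]$. Let $o\in\mathbb R^k$ have all entries equal to $\max_t\|\zeta(t)\|$, so that $\|o\|\le C$. Define
$$G=\begin{pmatrix}H_1^{1/2}&0&0\\-\gamma Q\Pi&I&0\\p_1^\top/d_0&p_2^\top/d_0&1\end{pmatrix},\qquad b_1=\begin{pmatrix}H_1^{-1/2}q_1\\o\\M_1\end{pmatrix},\qquad v(t)=\begin{pmatrix}\xi(t)\\u(t)\\v_0(t)\end{pmatrix},$$
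where
$$u(t)=t\,o+\gamma Q\zeta(t),\qquad v_0(t)=tM_1-d_0-\frac{\langle p_1,\xi(t)\rangle+\langle p_2,u(t)\rangle}{d_0}.$$
The matrix $G$ differs from $\operatorname{diag}(H_1^{1/2},I,1)$ by at most $C\gamma$ in norm. Fix $\gamma$, independently of $k$, so that the spectrum of $G^\top G$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then fix $M_1$, independently of $k$ and $Q$, so that $v_0\ge0$ on $[1,2]$. The choice of $o$ gives $u\ge0$. Thus $v\ge0$, and $\|b_1\|\le C$.

The second block of $Gv(t)-tb_1$ is $0$, and the third is $-d_0$. Consequently,
$$-G^\top\big(Gv(t)-tb_1\big)=\big(d-w(t),\,d_0\big).\tag{16}$$
Index the last coordinate by $0$. Each entry $j$ of (16) lies in $[0,d_j]$ and equals $d_j$ when $v_j(t)>0$.

*Step 2: removing the weights.* Let $E$ be the linear isometry that replaces each coordinate $v_j$ by $n_j$ copies of $v_j/\sqrt{n_j}$. Set
$$A=\begin{pmatrix}GE^\top\\I-EE^\top\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\0\end{pmatrix}.$$
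Then $A^\top A=EG^\top GE^\top+I-EE^\top$, so Assumption 1 holds with $m=\kappa^{-1/2}$ and $L=\kappa^{1/2}$. By (16), the entries of $-\nabla g_t(Ev(t))$ lie in $[0,\lambda_0]$ and equal $\lambda_0$ wherever $Ev(t)$ is positive. Therefore $x(t)=Ev(t)$.

Let $\hat x$ be an $\varepsilon$-path. Strong convexity and $\|b\|\le C$ give
$$\|tE^\top\hat x(\lambda_0/t)-v(t)\|\le C\sqrt\varepsilon\qquad(1\le t\le2).\tag{17}$$
Applying $\Pi$ to the first block gives an estimate of $\zeta(t)$. Subtracting $t\,o$ from the second block and dividing by $\gamma$ gives an estimate of $Q\zeta(t)$. Both estimates have error at most $C_1\sqrt\varepsilon$ for a constant $C_1$.

Take $k=\lfloor c_2\varepsilon^{-1/(2s)}\rfloor$, with $c_2>0$ so small that the right-hand side of (12) exceeds $C_1\sqrt\varepsilon$.

*Step 3: segments.* If $\hat x$ has $N$ segments, its values span a space of dimension at most $2N$. The same holds for the estimates of $\zeta(t)$. By (12), $2N>k/2$, which proves the first claim.

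*Step 4: products.* Draw $Q$ from Haar measure, reveal all other data, and fix the random seed of the algorithm. A product with $A$ or $A^\top$ can be simulated by one product with $Q$ or $Q^\top$.

Suppose that $N\le k/2$. Each such product reveals a pair $(r_j,Qr_j)$. Here $r_j$ is the query for a product with $Q$, and the answer for a product with $Q^\top$. Conditionally on these pairs, $Q$ is uniform on the orthogonal matrices consistent with them. This follows by induction, since each query is determined by the earlier pairs.

Let $\mathcal V$ be the span of the $r_j$, and let $P_{\mathcal V}$ be the orthogonal projection onto it. The matrix $\tilde Q=Q(2P_{\mathcal V}-I)$ has the same conditional distribution as $Q$. It produces the same answers, and hence the same output. By (12), some $t\in[1,2]$ satisfies
$$\|Q\zeta(t)-\tilde Q\zeta(t)\|=2\operatorname{dist}(\zeta(t),\mathcal V)>2C_1\sqrt\varepsilon .$$
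The output therefore cannot be an $\varepsilon$-path for both $Q$ and $\tilde Q$. The average probability of success is at most $1/2$, so the hypothesis of the second claim forces $N>k/2$. ∎

**Corollary 1.** Fix $\kappa>1$. Over all instances satisfying Assumption 1, in all dimensions, the worst-case number of segments of an $\varepsilon$-path is $\varepsilon^{-\alpha(\kappa)+o(1)}$ as $\varepsilon\to0$. The same holds for the optimal worst-case number of products, for deterministic algorithms and for randomized algorithms with success probability $2/3$.

*Proof.* Combine Theorems 2 and 3. ∎

## 5 Concluding remarks

For designs of bounded condition number, we have determined the exponent in the cost of approximating the LASSO path. No proximal CG method can match the logarithmic cost of the ridge path uniformly in the dimension. Linear interpolation nevertheless improves on the exponent $1/2$ for every finite $\kappa$. The exponent is fixed by the equation
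$$\sin\pi\sigma=\frac{2\sqrt\kappa}{1+\kappa}.$$
Its left side is the sharp constant of Lemma 2, and its right side is the Kantorovich constant of the Gram matrix.

The results concern the quadratic loss and fixed $\kappa$, and the two bounds differ by a factor $\varepsilon^{o(1)}$. It remains open to remove this factor and to decide whether the same exponent holds for nonquadratic losses, such as ridge-regularized logistic regression. We have not addressed the question in [2] of avoiding the switch to proximal gradient steps.
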